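# Proper decision trees beyond brute force: Smaller exponents for arbitrary splitting rules of bounded VC dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Little showed that an optimal proper decision tree with $K$ splits, chosen from $M$ rules, can be found in $O(K!\,M^K)$ steps. We lower the exponent for arbitrary rule lists of bounded VC dimension. The results hold for misclassification and other additive losses with small integer values, and they assume no geometry.

For $N$ data points and a rule list of dimension $d$, we give a deterministic algorithm that minimizes misclassification in time $\tilde O(MN^{(dK+3)/2})$. When $M=\Theta(N^d)$, this replaces $M^K$ by $M^{K/2+O(1)}$. The algorithm also counts the trees of each loss. A reduction from clique detection shows that the coefficient $1/2$ is conditionally optimal among combinatorial algorithms.

For lists of any length and arbitrary ancestry relations, we obtain time $M^{(1-\varepsilon)K}$ times a fixed polynomial. This bound uses the recent refutation of the hyperclique hypothesis, and we show that it is equivalent to that refutation.

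## 1 Introduction

Let $X$ be a set of $N$ data points and $R$ a list of $M$ splitting rules. Each rule $r$ divides $X$ into two parts, $r^+$ and $r^-$. He and Little [1] define the search space $\mathcal S(K,R)$ of *proper decision trees* with $K$ branch nodes, and study the problem

$$t^*=\operatorname{argmin}_{t\in\mathcal S(K,R)}E(t).\tag{1}$$

Their main theorem solves (1) by running a recursion on every $K$-combination of rules. This takes $O(K!\,M^KN)$ time, or $O(K!\,M^K)$ if splitting the data has unit cost. For hyperplanes in $\mathbb R^D$, the exponent of $N$ is therefore about $DK$.

We show that the combinations need not be enumerated. Our objective is

$$E(t)=\sum_{\text{leaves }\lambda\text{ of }t}\ \min_{y\in Y}\ \sum_{x\text{ reaching }\lambda}\ell(x,y),\tag{2}$$

where $Y$ is a finite label set and $\ell(x,y)\in\{0,\dots,B\}$. Misclassification is the case $B=1$.

Our main parameter is the *dimension* $d\ge1$ of the rule list. Informally, this is its VC dimension when each rule also records the points that define it (Definition 4). Throughout, $K$, $d$ and $|Y|$ are constants and $M,N\ge2$. The notation $\tilde O$ hides a power of $\log(BMN)$ that depends on the constants.

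**Theorem 1.** Square-root theorem. *Let $R$ have dimension at most $d$, with ancestry induced by defining points. Then problem (1) with objective (2) can be solved deterministically in time*

$$\tilde O\big(B\,M\,N^{(dK+3)/2}\big).$$

A list of dimension $d$ has $O(N^d)$ essentially different rules, and hyperplanes and hypersurfaces attain this bound. For such lists the running time is $\tilde O(BM^{K/2+1}N^{3/2})$. Theorem 1 gives nothing when $M\le N^{d/2}$. Our second theorem covers these short lists too, and it allows any ancestry matrix.

**Theorem 2.** Speed-up for lists of any length. *For every $h\ge3$ there are $\varepsilon,\kappa>0$, independent of $K$, with the following property. If no $h$ rules of $R$ divide $X$ into $2^h$ nonempty cells, then for every ancestry matrix, problem (1) with objective (2) can be solved by a bounded-error algorithm in time*

$$O\big(M^{(1-\varepsilon)K}(BMN)^{\kappa}\big).$$

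If the sets $r^+$ have VC dimension $v$, the hypothesis holds for every $h\ge2^{v+1}$, by Assouad's bound on the dual VC dimension [19].

After reviewing earlier work in Section 2 and fixing definitions in Section 3, we prove Theorem 1 in Section 4, in two steps.

1. We cluster the rules so that each differs from the centre of its cluster at fewer than $\lceil\sqrt N\,\rceil$ points. For each of the $\tilde O(N^{dK/2})$ tuples of clusters, a dynamic program eliminates the rules one at a time. Its state is a polynomial in the answers given by the remaining rules.
2. We show that these polynomials are small in total. A point occurring in a monomial multiplies the number of possibilities by about $\sqrt N$. It also divides the number of clusters that can support the monomial by the same factor.

Section 4 ends with the proof of Theorem 2. Section 5 gives applications and lower bounds. Section 6 treats non-proper trees and other objectives, and shows that some restriction on the objective is necessary. Section 7 concludes.

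## 2 Related studies and the limits of geometric partitions

### Related studies

The closest work is [1] and its continuations by He [2, 3]. For hypersurfaces with $G$ free parameters, [3] gives an $O(K!\,KN^{KG+1})$ algorithm suited to parallel hardware. Dynamic programming over itemsets, due to Nijssen and Fromont [4], also has exponent $K$ in $M$. We know of no smaller exponent for general rule lists of bounded VC dimension.

Some special cases are faster, and we do not improve them. Kobourov et al. [5] find smallest axis-parallel trees in $O(DN^{2D+1})$ time. Glazenburg et al. [6] fit two-line classifiers in the plane in $\tilde O(N^3)$ time.

The square root in Theorem 1 has its precedent in the work of Overmars and Yap [7] and Chan [8] on arrangements of boxes. In our terms, they obtain exponent $K/2$ when each rule is a threshold on one coordinate. Our clique reduction adapts one of Chan's [9].

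Several standard tools enter our proof:

- the Sauer–Shelah lemma and the reduction step in its proof [11];
- the polynomial rewriting used by Smolensky [12];
- nets [13];
- the sampling argument of Clarkson and Shor [14].

The new parts are the elimination scheme and the count of its states.

Theorem 2 relies on the hyperclique algorithms of Fischer [15] and of Alman, Li, Pant, Pratt and Williams [16]; see also [17] for the 3-uniform case. It groups variables and guesses weights as in Williams's algorithm for constraint satisfaction [18].

### Why geometric partitions do not suffice

The algorithms of [7, 8] divide the rules into groups that each leave few points undecided. For hyperplanes, cuttings [10] give a constant number of groups, each leaving at most half of the points undecided. Bounded VC dimension does not guarantee such groups.

Take $d\ge2$, a prime $p\ge a\ge4d$, and $X=\{1,\dots,a\}\times\mathbb F_p$. Let the sets $r^+$ be the graphs of the polynomials of degree less than $d$. Two graphs share fewer than $d$ points, so the VC dimension is at most $d$.

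Suppose a group of at least two rules disagrees only on a set $U$ with $|U|\le N/2$. Each member then has at least $3a/4$ points in $U$. For a random rule, $|r^+\cap U|$ has mean at most $a/2$ and, by pairwise independence, variance at most $a/4$. By Chebyshev's inequality the group contains at most a fraction $4/a$ of the rules, so at least $a/4$ groups are needed.

For $a\approx N^\alpha$ with small $\alpha>0$, this list has about $N^{(1-\alpha)d}$ rules and admits no constant-size cutting. Our method still applies to it.

## 3 Background

### 3.1 Proper decision trees

A tree of size $K$ is a full binary tree whose $K$ branch nodes carry distinct rules. At a node with rule $r$, the points of $r^+$ go left and those of $r^-$ go right.

**Definition 3.** *Proper trees* [1]. An *ancestry matrix* is a matrix $A\in\{-1,0,1\}^{R\times R}$ with zero diagonal. A tree is *proper* if $A_{rq}=1$ whenever $q$ lies in the left subtree of $r$, and $A_{rq}=-1$ whenever $q$ lies in the right subtree.

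The matrix is *induced by defining points* if each rule $q$ has a nonempty set $W(q)\subseteq X$ such that, for $r\ne q$, we have $A_{rq}=\pm1$ exactly when $W(q)\subseteq r^\pm$.

The machine learning models in [1] are of this induced kind. For them, a tree is proper exactly when every defining point of every rule reaches that rule's node.

### 3.2 Tests and dimension

A *test* is a map $R\to\{0,1\}$ attached to a data point. Tests at different points count as different tests. A set $C$ of rules *shatters* a set $T$ of tests if its members produce all $2^{|T|}$ patterns of values on $T$. The *VC dimension* of $C$ is the largest size of a shattered set. The *trace* of a rule on $S\subseteq X$ is its list of values on the tests at the points of $S$.

**Definition 4.** *Dimension of a rule list.* The list $R$ has dimension at most $d$ if it is given with:

1. a table of at most $b$ tests at each point $x$, whose values on a rule $r$ determine whether $x\in r^+$ and whether $x\in W(r)$;
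2. a partition of $R$ into sublists of VC dimension at most $d$.

Both $b$ and the number of sublists are constants.

We use the Sauer–Shelah lemma [11] in the following form: a family of binary vectors of length $n$ and VC dimension at most $d$ has at most $(n+1)^d$ members. We also need two standard facts.

**Lemma 5.** Halfspaces. *No $d+1$ strict or non-strict affine inequalities on $\mathbb R^d$ produce all $2^{d+1}$ patterns of truth values.*

*Proof.* Suppose they do, and choose a point for each pattern. After a small shift, the inequalities read $\lambda_i>0$ and no $\lambda_i$ vanishes at a chosen point. The linear parts are dependent, so $\sum_i\alpha_i\lambda_i$ is a nonnegative constant for some $\alpha\ne0$. But at some chosen point, $\alpha_i\lambda_i<0$ for all $i$ with $\alpha_i\ne0$. This is a contradiction. ∎

Write $\xi_\tau$ for the value of the test $\tau$, and put $\xi^T=\prod_{\tau\in T}\xi_\tau$.

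**Lemma 6.** Rewriting. *On a nonempty set $C$ of rules, every monomial $\xi^T$ equals an integer combination of monomials $\xi^{T'}$ such that $T'\subseteq T$ and $C$ shatters $T'$.*

*Proof.* If $T$ is shattered, there is nothing to prove. Otherwise some pattern $\pi$ is missing, and on $C$ we have

$$\prod_{\pi_\tau=1}\xi_\tau\prod_{\pi_\tau=0}(1-\xi_\tau)=0.\tag{3}$$

The coefficient of $\xi^T$ in (3) is $\pm1$, and every other monomial comes from a proper subset of $T$. Solve for $\xi^T$ and use induction. ∎

## 4 A generic dynamic programming algorithm for rule lists of bounded dimension

### 4.1 Specifying the problem through generating functions

Let $H_1,\dots,H_K\subseteq R$ have VC dimension at most $d$. Fix a constant $s\ge1$ and positive integers $B_1,\dots,B_s$.

A *weight at $x$* is a function $\phi_x(r_1,\dots,r_K)$ that depends only on the traces of its arguments on $\{x\}$. Its values are monomials $z_1^{e_1}\cdots z_s^{e_s}$ with $0\le e_a\le B_a$. We store it as a constant-size table, with value $1$ on patterns that do not occur. Put

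$$\Phi(r_1,\dots,r_K)=\prod_{x\in X}\phi_x(r_1,\dots,r_K),\qquad Z=\sum_{r_1\in H_1,\dots,r_K\in H_K}\Phi(r_1,\dots,r_K).\tag{4}$$

**Theorem 7.** Summation theorem. *The nonzero coefficients of $Z$ can be computed deterministically in time*

$$\tilde O\big(B_1\cdots B_s\,M\,N^{(dK+s+1)/2}\big).$$

*Proof of Theorem 1 from Theorem 7.* Fix a tree shape, a label for each leaf, and a sublist $H_i$ from Definition 4 for each branch node $i$. There are $O(1)$ such choices. Set

$$\phi_x=z_1^{\ell(x,y)}z_2^{\nu}.$$

Here $y$ is the label of the leaf reached by $x$. The exponent $\nu$ is $1$ if $x\in W(r_i)$ for some node $i$ that $x$ does not reach, and $0$ otherwise. The tests at $x$ determine both exponents.

To enforce distinct rules, insert the factor $\prod_{i<j}(1-[r_i=r_j])$ into the sum (4) and expand it. Each of the $O(1)$ terms identifies some of the variables, and an identified group ranges over the intersection of its lists. Each term is therefore, up to sign, a sum of the form (4) with at most $K$ variables.

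In the result, the coefficient of $z_1^Lz_2^0$ counts the proper trees with loss $L$ for the fixed choices. The least $L$ with a nonzero coefficient, over all choices, is the optimum of (1). If there is none, the search space is empty.

To recover a tree, repeatedly halve one list $H_i$ and keep a half for which this coefficient remains nonzero. This takes $O(\log M)$ further runs. Since $s=2$, $B_1=B$ and $B_2=1$, the time bound follows. ∎

We now prove Theorem 7. Direct evaluation handles $K=1$, so assume $K\ge2$. We compute modulo $M^K+1$, which suffices because all coefficients of $Z$ lie between $0$ and $M^K$.

### 4.2 A simplified problem: the sum over $K$ fixed clusters

Put $\delta=\lceil\sqrt N\,\rceil$. Two rules *differ at* $x$ if their traces on $\{x\}$ differ.

**Lemma 8.** Clustering. *For each $H_i$, we can find in $O(MN^{d+1})$ time a set $S_i$ of $O(\delta\log M)$ points such that rules of $H_i$ with the same trace on $S_i$ differ at fewer than $\delta$ points.*

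*Proof.* There are at most $\min\{M,(bN+1)^d\}$ distinct traces on $X$, and hence $O(MN^d)$ pairs of them. Call a pair *far* if it differs at $\delta$ or more points.

By averaging, some point separates at least a fraction $\delta/N\ge1/\delta$ of the far pairs not yet separated. Add it to $S_i$ and repeat. After at most $1+2\delta\ln M$ rounds, all far pairs are separated.

For the time bound, keep for each point the number of remaining far pairs that it separates. Inserting or deleting a pair costs $O(N)$. There are at most $N$ rounds, each scanning the pairs and points once. ∎

A *cluster* of $H_i$ is a nonempty class of rules with the same trace on $S_i$. Choose any member of each cluster as its *centre*. For $r\in H_i$, let $\Delta_i(r)$ be the set of points at which $r$ differs from its centre. Thus $|\Delta_i(r)|<\delta$. Set

$$m=b\big(\max_i|S_i|+\delta\big)+1=\tilde O(\sqrt N).$$

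Each list has at most $m^d$ clusters. It suffices to compute, for every tuple of clusters, the part $Z(C_1,\dots,C_K)$ of (4) in which $r_i\in C_i$ for all $i$.

For every cluster $C$ and every set $T$ of at most $d+1$ tests, we record either that $C$ shatters $T$ or a missing pattern. This takes $O(MN^{d+1})$ time. For a larger set, extend a missing pattern from any $(d+1)$-subset. Lemma 6 can now be applied to any monomial of bounded degree with $O(1)$ table lookups.

### 4.3 A dynamic programming recursion

Fix clusters $C_1,\dots,C_K$ with centres $c_1,\dots,c_K$. Write $c_{<i}$ for $(c_1,\dots,c_{i-1})$ and $r_{>i}$ for $(r_{i+1},\dots,r_K)$. For $r\in C_i$, define

$$\rho_{i,r,x}(r_{>i})=\frac{\phi_x(c_{<i},r,r_{>i})}{\phi_x(c_{<i},c_i,r_{>i})}.$$

We work with Laurent polynomials in $z_1,\dots,z_s$, so this division is valid. The ratio is $1$ unless $x\in\Delta_i(r)$. Telescoping gives

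$$
\begin{aligned}
\Phi(r_1,\dots,r_K)
&=\Phi(c_1,\dots,c_K)\prod_{i=1}^K\frac{\Phi(c_{<i},r_i,r_{>i})}{\Phi(c_{<i},c_i,r_{>i})}\\
&=\Phi(c_1,\dots,c_K)\prod_{i=1}^K\ \prod_{x\in\Delta_i(r_i)}\rho_{i,r_i,x}(r_{>i}).
\end{aligned}\tag{5}
$$

The $i$-th factor does not involve $r_1,\dots,r_{i-1}$, so the rules can be summed out in order.

Introduce a variable $\xi_{j,\tau}$ for the value of the test $\tau$ on $r_j$, with $\xi_{j,\tau}^2=\xi_{j,\tau}$. A monomial in the variables with $j>i$ is described by a tuple $(T_{i+1},\dots,T_K)$ of sets of tests. The ratio $\rho_{i,r,x}$ depends on at most $bK$ variables, all belonging to tests at $x$. It is therefore a multilinear polynomial with $O(1)$ terms.

We use three operations.

- $\mathit{subst}_{i,r}$ replaces each $\xi_{i,\tau}$ by the value of $\tau$ on $r$.
- $\mathit{reduce}$ applies Lemma 6 to each $T_j$ with the cluster $C_j$, and collects like terms.
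- $\mathit{extend}_{i,r}$ multiplies by $\rho_{i,r,x}$ for each $x\in\Delta_i(r)$ in turn, applying $\mathit{reduce}$ after each multiplication.

The program is

$$P_0=1,\qquad P_i=\sum_{r\in C_i}\mathit{extend}_{i,r}\big(\mathit{subst}_{i,r}(P_{i-1})\big).\tag{6}$$

**Definition 9.** *Admissible monomials.* A monomial $(T_{i+1},\dots,T_K)$ is *admissible at stage $i$* if:

1. $C_j$ shatters $T_j$ for every $j>i$;
2. there are *witnesses* $r_1\in C_1,\dots,r_i\in C_i$ such that all its tests are attached to points of $\Delta_1(r_1)\cup\dots\cup\Delta_i(r_i)$.

**Lemma 10.** Correctness. *We have $Z(C_1,\dots,C_K)=\Phi(c_1,\dots,c_K)\,P_K$. Moreover, every monomial present after a call to $\mathit{subst}$ or $\mathit{reduce}$ in stage $i$ is admissible at stage $i$.*

*Proof.* The operation $\mathit{reduce}$ preserves values on $C_{i+1}\times\dots\times C_K$. By induction on $i$, on this set we have

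$$P_i(r_{>i})=\sum_{r_1\in C_1,\dots,r_i\in C_i}\ \prod_{l=1}^i\ \prod_{x\in\Delta_l(r_l)}\rho_{l,r_l,x}(r_{>l}).$$

Taking $i=K$ and using (5) proves the first cla.

For the second claim, take a monomial of $P_{i-1}$ with witnesses $r_1,\dots,r_{i-1}$, and follow it through the summand for $r$. Substitution only removes tests. Multiplication adds tests only at points of $\Delta_i(r)$. Reduction replaces each $T_j$ by subsets shattered by $C_j$. Every resulting monomial is thus admissible, with witnesses $r_1,\dots,r_{i-1},r$. ∎

### 4.4 Complexity of the algorithm

A single tuple of clusters may have many admissible monomials, so we bound the total over all tuples. The next two lemmas handle the two conditions of Definition 9.

**Lemma 11.** Shattering is rare. *For every set $T$ of tests, at most $m^{d-|T|}$ clusters of $H_j$ shatter $T$.*

*Proof.* Assume that some cluster shatters $T$. Then $|T|\le d$. Also, $T$ contains no test at a point of $S_j$, since those tests are constant on each cluster.

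Let $\mathcal F$ consist of the traces on $S_j$ of the clusters that shatter $T$. If $\mathcal F$ shatters $T'$, then $H_j$ shatters the disjoint union $T'\cup T$. Indeed, first choose a cluster with the desired pattern on $T'$, and then a member with the desired pattern on $T$.

Hence $\mathcal F$ has VC dimension at most $d-|T|$. By the Sauer–Shelah lemma, $|\mathcal F|\le(b|S_j|+1)^{d-|T|}\le m^{d-|T|}$. ∎

**Lemma 12.** Few sets of deviations. *For $u\ge0$, there are $O(m^d\delta^u)$ pairs $(C,U)$ such that $C$ is a cluster of $H_l$, $|U|=u$, and $U\subseteq\Delta_l(r)$ for some $r\in C$.*

*Proof.* Fix one such rule $r$ for each pair. Form a random set $Q\subseteq X$ by including each point independently with probability $1/\delta$. Say that the pair *survives* if $Q\cap\Delta_l(r)=U$. This has probability at least

$$\delta^{-u}(1-1/\delta)^{\delta-1}\ge\delta^{-u}/3.$$

A surviving pair is determined by the trace of its rule on $S_l\cup Q$. The trace on $S_l$ determines $C$ and hence its centre. Then $U$ is the set of points of $Q$ at which the trace differs from that centre. So at most $(b|S_l|+b|Q|+1)^d$ pairs survive.

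The variable $|Q|$ is binomial with mean $N/\delta\le\delta$, so $\mathbb E|Q|^d=O(\delta^d)$. The expected number of survivors is therefore $O(m^d)$. Dividing by the lower bound on the survival probability proves the lemma. ∎

**Lemma 13.** Total number of states. *For each $0\le i\le K$, the number of monomials admissible at stage $i$, summed over all tuples of clusters, is $O(m^{dK})$.*

*Proof.* Given an admissible monomial, let $U$ be the set of points carrying its tests. Then

$$|U|\le\sum_{j>i}|T_j|\le dK.$$

Using the witnesses, partition $U$ into sets $U_1,\dots,U_i$ with $U_l\subseteq\Delta_l(r_l)$. The sizes of all the $U_l$ and $T_j$ can be fixed in $O(1)$ ways. We then make the remaining choices in the following order.

1. For each $l\le i$, choose $(C_l,U_l)$. Lemma 12 allows $O(m^d\delta^{|U_l|})$ choices.
2. Choose the sets $T_j$ among the at most $bdK$ tests at points of $U$. There are $O(1)$ choices.
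3. For each $j>i$, choose a cluster $C_j$ that shatters $T_j$. Lemma 11 allows at most $m^{d-|T_j|}$ choices.

The product is

$$O\Big(m^{dK}\,\delta^{|U|}\,m^{-\sum_{j>i}|T_j|}\Big)=O(m^{dK}),$$

because $\delta\le m$ and $|U|\le\sum_{j>i}|T_j|$. ∎

*Proof of Theorem 7.* Store each polynomial in a balanced search tree indexed by its monomials. Only monomials that actually arise are stored.

Every term comes from a product of fewer than $K\delta$ ratios. The exponent of $z_a$ therefore stays between $-K\delta B_a$ and $K\delta B_a$. So each coefficient is a Laurent polynomial with $O(B_1\cdots B_s\delta^s)$ terms.

For a fixed tuple of clusters, stage $i$ of (6) makes $O(M\delta)$ passes. Each pass is a substitution, an addition, or a multiplication followed by reduction. By Lemma 10, a pass reads only monomials admissible at stage $i-1$ or $i$. For each of them it performs $O(1)$ lookups and $O(1)$ shifts, scalings and additions of coefficients. By Lemma 13, the total time is

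$$\tilde O\big(m^{dK}\cdot M\delta\cdot B_1\cdots B_s\delta^s\big)=\tilde O\big(B_1\cdots B_s\,M\,N^{(dK+s+1)/2}\big).$$

Since $K\ge2$ and $s\ge1$, this also covers the $O(MN^{d+1})$ preprocessing and the $O(N)$ time per tuple needed for $\Phi(c_1,\dots,c_K)$. Lemma 10 gives correctness. ∎

The random set in Lemma 12 appears only in the analysis. This completes the proof of Theorem 1.

### 4.5 Further speed-up: short lists and arbitrary ancestry

We now apply the rewriting rule with rules and points exchanged. A *$k$-hyperclique* in an $h$-uniform hypergraph is a set of $k$ vertices whose $h$-subsets are all edges. We use the following result as a black box.

**Hyperclique theorem** [15, 16]. *For every $h\ge3$ there are $k>h$ and $0<\gamma\le1$ such that a $k$-hyperclique in an $n$-vertex $h$-uniform hypergraph can be detected, with bounded error, in $O(n^{k-\gamma})$ time.*

*Proof of Theorem 2.* If $K<k$, exhaustive search fits within the factor $(BMN)^\kappa$. Otherwise fix a tree shape and its leaf labels. The loss of a point $x$ is a multilinear polynomial in the $K$ bits $[x\in r_i^+]$, with integer coefficients of size $O(B)$.

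For each set $J$ of $h$ branch nodes, guess a pattern $\pi_J\in\{0,1\}^J$. Call a tuple of rules *consistent* with the guess if, for every $J$, no data point has pattern $\pi_J$ on $(r_i)_{i\in J}$. There are $O(1)$ guesses, and by hypothesis every tuple is consistent with at least one.

For a consistent tuple, identity (3) holds for each $\pi_J$ at every data point. Apply these identities in a fixed order until each point's loss has degree less than $h$. The resulting coefficients depend on the guess and the point, but not on the tuple. Summing over the points expresses the loss of every consistent tuple as

$$\sum_{|J|<h}w_J\big((r_i)_{i\in J}\big),$$

where each $w_J$ takes integer values of size $O(BN)$ and can be evaluated in $O(N)$ time. Consistency consists of constraints on $h$ nodes at a time. Properness and distinctness consist of constraints on pairs.

Divide the branch nodes into $k$ nonempty groups of size at most $\lceil K/k\rceil$. Create a vertex for each group and each assignment of rules to it. This gives $n\le kM^{\lceil K/k\rceil}$ vertices.

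Assign every constraint and every term $w_J$ to one set of $h$ groups that contains its nodes. For each set of $h$ groups, guess the total of its terms. There are $O\big((BN)^{\binom kh}\big)$ guesses. Make $h$ vertices from distinct groups an edge if they satisfy the assigned constraints and attain the guessed total.

The $k$-hypercliques are exactly the consistent proper tuples with these totals, and their loss is the sum of the totals. Building and testing one hypergraph costs

$$O(n^hN+n^{k-\gamma})=O\big(NM^{(1-\gamma/k)K+k}\big).$$

Take the least feasible loss, and recover a tree by halving the vertex sets. Recovery and error reduction add logarithmic factors. The theorem follows with $\varepsilon=\gamma/k$ and a constant $\kappa$ depending only on $h$. ∎

## 5 Applications of proper decision trees

### 5.1 Hyperplane, hypersurface and mixed splitting rules

Let $\psi:X\to\mathbb R^d$ be a feature map. A *$\psi$-rule* has $d$ defining points with affinely independent images. Its positive side is the preimage of a closed halfspace whose boundary passes through those images.

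**Lemma 14.** *Every list of $\psi$-rules has dimension at most $d$. Its tests can be tabulated with $O(MN)$ arithmetic operations. No general position assumption is needed.*

*Proof.* Write $\bar x=(1,\psi(x))$ and $r^+=\{x:\langle w_r,\bar x\rangle\ge0\}$. Scale $w_r$ by a positive number so that its first nonzero coordinate is $\pm1$. Partition the rules by the position $j$ and the sign of this coordinate. This gives at most $2(d+1)$ sublists.

We perturb symbolically, in the manner of [20]. Number the points $x_1,\dots,x_N$. For $\eta>0$, let $p_r$ have the same $j$-th coordinate as $w_r$ and satisfy

$$\langle p_r,\bar x_l\rangle=\eta^{l+1}\qquad\text{for all }x_l\in W(r).$$

The solution is unique, because the common kernel of these $d$ linear forms is spanned by $w_r$, whose $j$-th coordinate is nonzero. For every point $x_a$,

$$\langle p_r,\bar x_a\rangle=\langle w_r,\bar x_a\rangle+\sum_{x_l\in W(r)}\alpha_l\eta^{l+1},$$

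with coefficients $\alpha_l$ independent of $\eta$. Hence, for all sufficiently small $\eta$,

$$x_a\in r^+\iff\langle p_r,\bar x_a\rangle\ge-\eta,\qquad x_a\in W(r)\iff\langle p_r,\bar x_a\rangle=\eta^{a+1}.$$

Expressing the equality by two inequalities gives three tests at $x_a$. Within a sublist, the vectors $p_r$ lie in one affine space of dimension $d$. Lemma 5 therefore bounds the VC dimension by $d$. Each test is decided by inspecting the $O(1)$ coefficients of a polynomial in $\eta$. ∎

**Corollary 15.** *A proper tree of size $K$ with the fewest misclassifications can be found in:*

- *$\tilde O(N^{DK/2+D+3/2})$ operations for hyperplanes in $\mathbb R^D$;*
- *$\tilde O(N^{GK/2+G+3/2})$ operations for hypersurfaces of degree $p$, where $G=\binom{D+p}{p}-1$.*

*The second bound also holds if axis-parallel rules and rules of lower degree are mixed in.*

*Proof.* Apply Lemma 14 to the identity map, to the map listing the nonconstant monomials of degree at most $p$, or to each of the constantly many maps in use. Then apply Theorem 1 with $M=O(N^d)$. ∎

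The corresponding exponents in [1] are $DK$ and $GK$. For a prescribed short list of hyperplanes in $\mathbb R^D$ with $D\ge2$, Lemma 5 shows that Theorem 2 applies with $h=D+1$.

### 5.2 Clique problems and lower bounds

**Proposition 16.** *Fix $u\ge2$ and $k=dK>u$. Detecting a $k$-hyperclique in a $k$-partite $u$-uniform hypergraph with parts of size $n$ reduces, in $O(MN)$ time, to (1) with two labels and misclassification loss. The instance has dimension at most $d$, with $M=Kn^d$ and $N=O(n^u)$. If $d=1$, it satisfies the hypothesis of Theorem 2 with $h=u+1$.*

*Proof.* Arrange the parts in $K$ blocks of $d$ parts. A rule is a pair $(i,v)$, where $v\in\{0,\dots,n-1\}^d$ selects one vertex from each part of block $i$.

A point is a list of pairs $(y_i,\theta_i)_{i=1}^K$. It is positive for $(i,v)$ when $\langle y_i,v\rangle\le\theta_i$. Unspecified pairs are $(0,0)$. By Lemma 5, the rules of each block have VC dimension at most $d$.

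Suppose an edge meets block $i$. The statement that $v$ agrees with the edge in this block is an equation $\langle y,v\rangle=\theta$, where $y$ has entries $1,n,n^2,\dots$ in the relevant coordinates and zeros elsewhere. Its indicator is

$$[\langle y,v\rangle\le\theta]-[\langle y,v\rangle\le\theta-1].$$

Multiply these expressions over the blocks met by the edge. The indicator that $v_1,\dots,v_K$ select the edge becomes a signed sum of at most $2^u$ terms. Each term indicates that some point lies in $\bigcap_i(i,v_i)^+$. Include that point, with label $1$ for a positive sign and label $0$ for a negative sign. Let there be $n_0$ such points in all, of which $n_1$ have label $1$.

Add $n_0+1$ copies of a point $o$ with all pairs $(0,0)$ and label $1$. For each $i$, add $n_0+1$ copies of a point $o_i$ with $(y_i,\theta_i)=(0,-1)$ and label $0$. Let one copy of $o$ be the defining point of every rule. The proper trees are then exactly the chains that always continue to the left.

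A tree with at most $n_0$ errors must classify $o$ and all the $o_i$ correctly. It therefore uses one rule from each block, and predicts $1$ exactly on $\bigcap_i(i,v_i)^+$. Conversely, every selection $v_1,\dots,v_K$ gives such a tree. Its number of errors is $n_1$ minus the number of selected edges. So the optimum equals $n_1-\binom ku$ exactly when a hyperclique exists.

Finally, let $d=1$. The rules within a block are nested, so $u+1$ rules that produce all patterns must come from different blocks. But no point is negative for rules from more than $u$ blocks. ∎

Take $u=2$, and suppose that Theorem 1 held for $B=1$ with time $N^{\alpha dK}(MN)^{O(1)}$, where $\alpha<1/2$ and the $O(1)$ is independent of $K$. Then $k$-cliques could be detected in time $n^{2\alpha k+O(1)}$. The combinatorial $k$-clique hypothesis excludes this for algorithms that, like the one in Theorem 1, avoid fast matrix multiplication.

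Taking $d=1$ shows that Theorem 2 for $h=u+1$ implies the hyperclique theorem for uniformity $u$. Taken over all uniformities, the two theorems are therefore equivalent.

## 6 Extension to non-proper decision trees and other objectives

### 6.1 Trees without an ancestral constraint

If any rule may appear at any node, we drop the defining points and the indeterminate $z_2$. The only test at $x$ is then $[x\in r^+]$. Theorem 7 gives time $\tilde O(BMN^{dK/2+1})$, where $d$ is the ordinary VC dimension of the sets $r^+$. This covers trees over binary features and the finite-field rules of Section 2. To allow repeated rules, omit the inclusion–exclusion step.

### 6.2 Objectives determined by class counts

Suppose there are $q$ classes, where $q$ is a constant. Replace $z_1$ by one indeterminate for each class and each of the first $K$ leaves. The counts in the last leaf follow by subtraction.

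Theorem 7 with $s=qK+1$ lists every table of class counts attained by a proper tree, in time $\tilde O(MN^{(d+q)K/2+1})$. We can then optimize any objective, under any constraint, that can be evaluated in polylogarithmic time from the shape and this table. Examples are Gini impurity, the $F_1$ score and minimum leaf sizes. For $M=\Theta(N^d)$ and $d>q$, the coefficient of $K$ in the exponent is again smaller than in [1].

### 6.3 Unrestricted objectives

The general objective in [1] gives a leaf an arbitrary cost $f$ of its data, and combines subtrees by a function $g$, which we take to be nondecreasing. In that generality the factor $K!$ can be removed, but the exponent $K$ cannot be lowered.

**Proposition 17.** *With oracle access to $f$ and $g$, and for any ancestry matrix, (1) can be solved in $K^{O(1)}N\sum_{j\le K}\binom Mj$ operations, even when $K$ is part of the input. A deterministic algorithm may need $\binom MK-1$ calls to $f$, even in dimension one.*

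*Proof.* As in [4], memoize on the set of rules along a path, the side taken at each, and the number of splits still to be placed. These determine the data and the permitted rules of a subproblem. The two subtrees of a node cannot share a rule, since $A_{rq}$ has only one value. They can therefore be optimized separately.

In a proper tree, the last rule on a path determines the sides taken at all earlier rules. So there are at most $2j\binom Mj$ signed sets of size $j\ge1$. Those of size $K$ are leaves. Each smaller one tries at most $M-j$ next rules and at most $K$ divisions of each budget. The identity $(M-j)\binom Mj=(j+1)\binom M{j+1}$ gives the upper bound.

For the lower bound, take $X=\{o,x_1,\dots,x_M\}$, with $r_i^-=\{x_i\}$ and $W(r_i)=\{o\}$. The leaf containing $o$ can be any of $\binom MK$ sets. Let $g$ be addition. Let $f$ be $1$ on all but one of these sets, and $0$ elsewhere. Finding the exceptional set takes $\binom MK-1$ queries in the worst case. ∎

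## 7 Discussion and conclusions

For additive losses with small integer values, bounded VC dimension is enough to avoid enumerating the $K$-combinations of rules. When the list is as long as its dimension permits, the coefficient of $K$ in the exponent is halved. For lists of any length and arbitrary ancestry matrices, it falls by a constant factor.

These results are asymptotic. The hidden factors grow quickly with $K$, and the polynomials in (6) may require much memory. The constant $\varepsilon$ in Theorem 2 comes from the hyperclique algorithms and may be very small. Proposition 16 concerns worst-case lists, so it does not show that Corollary 15 is optimal for the list of all hyperplanes.

Two questions remain open. The first is whether Theorem 1 extends to real-valued losses, since our use of cancellation makes the time proportional to $B$. The second is whether the VC dimension can be replaced by the exponent of the growth function, which is often smaller.
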